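# Entropy Penalization over Location and Monotone Dictionaries: Exact Rates When the Mixing Density Can Vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\{h_\theta:\theta\in[0,1)^d\}$ be either a location dictionary on the torus with Fourier coefficients of exact order $|k|^{-\alpha}$, $\alpha>d$, or the dictionary of indicators of intervals $[0,\theta]$, for which $\alpha=d=1$. Suppose the regression function is $f_*=\int h_\theta\lambda_*(\theta)d\theta$, where $\lambda_*$ is a periodic probability density from a large enough Hölder ball of order $s>0$. The design is uniform and the noise is bounded. We study least squares over all mixing measures $\Lambda$ with the entropy penalty $\varepsilon K(\Lambda|\mu)$. Put

$$\kappa:=\min\Big(\frac{s}{s+2\alpha},\frac{3}{2\alpha+2}\Big),\qquad \beta:=\alpha(1+\kappa).$$

We prove that, when $\mu$ is the Lebesgue measure, the worst-case squared approximation error has exact order $\varepsilon^{1+\kappa}$, and a suitable $\varepsilon$ gives the risk $O(n^{-2\beta/(2\beta+d)})$. For Rademacher noise, this worst-case rate cannot be improved by any nonrandom $\mu$ and any choice of $\varepsilon$, even a choice that uses both the data and $f_*$. A series estimator attains the same rate with $\alpha+s$ in place of $\beta<\alpha+s/2$. Entropy penalization therefore loses a power of $n$ at every smoothness $s$.

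## 1 Introduction

Koltchinskii and Minsker [KM10] analyzed entropy penalized risk minimization over the convex hull of an infinite dictionary, continuing the work [Kol09] on finite dictionaries. Their oracle inequalities are informative when the target is close to a mixture whose density $\lambda$ has a moderate alignment coefficient $\gamma(\log\lambda)$. In their examples, this coefficient is controlled by a Sobolev norm of $\log\lambda$. Sparse densities, however, are nearly zero on much of the dictionary, and this is where the logarithm behaves worst. The difficulty is handled in [KM10] by placing smooth spikes on a small constant background. We determine what small values of the mixing density cost for two of the dictionaries considered there, and we show that no sharper analysis can remove this cost.

Let $I:=[0,1)^d$ and let $h_\theta:I\to[-1,1]$, $\theta\in I$, be one of the two dictionaries above. For a finite signed measure $\nu$ on $I$, put $f_\nu:=\int h_\theta\,\nu(d\theta)$. We observe $n$ independent copies of $(X,Y)$, where $X$ is uniform on $I$ and

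$$Y=f_*(X)+\xi,\qquad \mathbb E(\xi|X)=0,\qquad |\xi|\le1.$$

Here $f_*=f_{\Lambda_*}$, and the probability measure $\Lambda_*$ has Lebesgue density $\lambda_*$. The inner product and the norm of $L_2(I)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. On $\mathbb R^n$ we use $\langle g,g'\rangle_n:=n^{-1}\sum g_jg_j'$ and the norm $\|\cdot\|_n$, identifying a function with the vector of its values at $X_1,\dots,X_n$.

Given a probability measure $\mu$ on $I$ and $\varepsilon>0$, consider the problems

$$\Lambda_\varepsilon:=\operatorname{argmin}F,\qquad F(\Lambda):=\tfrac12\|f_\Lambda-f_*\|^2+\varepsilon K(\Lambda|\mu),\tag{1.1}$$

$$\hat\Lambda_\varepsilon:=\operatorname{argmin}F_n,\qquad F_n(\Lambda):=\tfrac12\|f_\Lambda-Y\|_n^2+\varepsilon K(\Lambda|\mu),\tag{1.2}$$

where $K$ is the Kullback–Leibler divergence and $\Lambda$ ranges over all probability measures on $I$. These are the problems of [KM10] with quadratic loss and no further constraint on the density. For $\lambda_*$ of Hölder smoothness $s$, our results are stated in terms of

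$$s_*:=\frac{6\alpha}{2\alpha-1},\qquad \sigma:=\min(s,s_*),\qquad \kappa=\frac{\sigma}{\sigma+2\alpha},\qquad \beta=\alpha(1+\kappa).$$

We begin with problem (1.1). For the Lebesgue measure $\mu$, the worst-case value of $\|f_{\Lambda_\varepsilon}-f_*\|^2$ over a large enough periodic Hölder ball is of order $\varepsilon^{1+\kappa}$, and that of $K(\Lambda_*|\Lambda_\varepsilon)$ is of order $\varepsilon^\kappa$. No other $\mu$ improves the first order. There are two extremal examples. For $s<s_*$, it is a smooth spike on a faint oscillating background. For $s\ge s_*$, it is a density vanishing quadratically on a hyperplane, and further smoothness does not help. The upper bound uses a background whose height adapts to the local behavior of $\lambda_*$.

We then turn to problem (1.2). For Rademacher noise, its best worst-case risk over all nonrandom $\mu$ and all ways of choosing $\varepsilon$ is of order $n^{-2\beta/(2\beta+d)}$. No restriction of the form $\varepsilon\gtrsim n^{-1/2}$ is imposed. For the dictionary of indicators, the rates are as follows.

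| Smoothness of $\lambda_*$ | Entropy penalization | Series estimator |
|---|---|---|
| $s=1$ | $n^{-8/11}$ | $n^{-4/5}$ |
| $s=2$ | $n^{-3/4}$ | $n^{-6/7}$ |
| $s\ge6$ | $n^{-7/9}$ | $n^{-(2s+2)/(2s+3)}$ |

With the Lebesgue measure $\mu$, the rate $n^{-7/9}$ is exact already for the single target $f_*(x)=1-x+\sin(2\pi x)/(2\pi)$.

The closest earlier results are the upper bounds of [KM10] and the convergence rates for maximum entropy regularization of inverse problems. The classical rates [Egg93], [EL93] assume a source condition on $\log\lambda_*$, which in our setting excludes zeros. Sprung and Hohage [SH19] obtained optimal rates on Besov classes, under deterministic noise, for solutions bounded away from zero. For sparse targets of other kinds, the entropy penalty can perform well: see [DJHS92] for nearly black vectors and [SWLS26] for Gaussian index models. Lower bounds for coordinate-separable penalties were proved in [ZWJ17] with a specially constructed finite design. To our knowledge, exact rates for smooth densities with zeros have not been obtained before.

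## 2 Preliminaries

**Dictionaries and densities.** We identify $I$ with the torus and consider two cases.

*Location dictionary.* Here $h_\theta=h(\cdot-\theta)$, where $h$ is continuous and periodic, $|h|\le1$, and $A^{-1}|k|^{-\alpha}\le|\hat h_k|\le A|k|^{-\alpha}$ for all $k\in\mathbb Z^d\setminus\{0\}$, with some $\alpha>d$.

*Monotone dictionary.* Here $d=1$, $h_\theta=\mathbf 1_{[0,\theta]}$, and we set $\alpha:=1$.

Let $m$ be the largest integer strictly less than $s$. The class $\Sigma(s,B)$ consists of the periodic functions $\lambda$ on $\mathbb R^d$ that are probability densities on $I$ and satisfy $|D^j\lambda|\le B$ for $j\le m$ and $|D^m\lambda(x)-D^m\lambda(y)|\le B|x-y|^{s-m}$. Positive constants, including those implicit in $\asymp$, may depend on $d,\alpha,A,s,B$. They never depend on $\mu$, $\varepsilon$ or $n$.

**Form of the solutions.** Put $Tg(\theta):=\langle g,h_\theta\rangle$ and $T_ng(\theta):=\langle g,h_\theta\rangle_n$. Let $\mu_g$ be the probability measure proportional to $e^{Tg}\mu$, and let

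$$\Psi_\varepsilon(g):=\frac\varepsilon2\|g\|^2-\langle g,f_*\rangle+\log\int e^{Tg}d\mu .$$

The following duality is standard.

**Proposition 1** *The functional $\Psi_\varepsilon$ has a unique minimizer $g_\varepsilon$, problem (1.1) has a unique solution, and*

$$\Lambda_\varepsilon=\mu_{g_\varepsilon},\qquad g_\varepsilon=(f_*-f_{\Lambda_\varepsilon})/\varepsilon,\tag{2.1}$$

$$F(\Lambda)-F(\Lambda_\varepsilon)=\tfrac12\|f_\Lambda-f_{\Lambda_\varepsilon}\|^2+\varepsilon K(\Lambda|\Lambda_\varepsilon).\tag{2.2}$$

*The same holds for (1.2), with $\langle\cdot,\cdot\rangle_n$, $T_n$, $Y$ in place of $\langle\cdot,\cdot\rangle$, $T$, $f_*$.*

**Proof:** The functional is strongly convex and differentiable, with gradient $\varepsilon g-f_*+f_{\mu_g}$. Let $g_\varepsilon$ be the zero of the gradient and $\Lambda':=\mu_{g_\varepsilon}$. Then

$$K(\Lambda|\mu)-K(\Lambda'|\mu)=K(\Lambda|\Lambda')+\langle g_\varepsilon,f_\Lambda-f_{\Lambda'}\rangle.$$

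Expanding the square in $F$ gives (2.2) with $\Lambda'$ in place of $\Lambda_\varepsilon$. Hence $\Lambda'$ is the unique solution. The empirical case is identical. ∎

We always use the versions of log-densities given by (2.1). They are bounded and defined at every point of $I$, whatever the support of $\mu$.

**Local averages.** For periodic $w$, let $|w|_\alpha^2:=\sum_k|k|^{2\alpha}|\hat w_k|^2$, and put $l:=\lfloor\alpha\rfloor\ge1$. Up to a constant factor, $|w|_\alpha^2$ equals $\int_I|D^lw|^2$ if $\alpha=l$, and otherwise it equals

$$\int_I\int_{\mathbb R^d}\frac{|D^lw(x+z)-D^lw(x)|^2}{|z|^{d+2(\alpha-l)}}\,dz\,dx .$$

If $w$ is smooth and periodic and $\nu(I)=0$, then

$$\Big|\int w\,d\nu\Big|\le C|w|_\alpha\|f_\nu\|.\tag{2.3}$$

This is the bound on the alignment coefficient from [KM10]. It follows from Parseval's identity for the location dictionary, and from $\int w\,d\nu=\langle w',f_\nu\rangle$ for the monotone one.

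For $1/u\in\mathbb N$, let $\mathcal Q_u$ be the partition of $I$ into half-open cubes of side $u$. Fix a smooth probability density $\varphi$ supported in $(0,1)^d$, and let $\varphi_V$ be the probability density obtained by rescaling it to a cube $V$. Then

$$\Big|\sum_{V\in\mathcal Q_u}c_V\varphi_V\Big|_\alpha^2\le Cu^{-d-2\alpha}\sum_V c_V^2.$$

This is immediate for integer orders, and follows for other orders by Hölder's inequality. Taking $c_V=\nu(\varphi_V):=\int\varphi_Vd\nu$ and using (2.3), we get

$$\sum_{V\in\mathcal Q_u}\nu(\varphi_V)^2\le Cu^{-d-2\alpha}\|f_\nu\|^2\qquad\text{if }\nu(I)=0.\tag{2.4}$$

**Local oscillations.** For a cube $R$, define the seminorm $\omega_R(w):=\inf_p\sup_R|w-p|$, where $p$ ranges over polynomials of degree at most $l$.

By the Sobolev embedding and the Bramble–Hilbert lemma (see [DS80] for fractional orders), $\omega_R(w)^2$ is at most $Cu^{2\alpha-d}$ times the squared Sobolev seminorm of order $\alpha$ on $R\in\mathcal Q_u$. This seminorm is given by the integrals above with all points restricted to $R$. Therefore, for continuous periodic $w$,

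$$\sum_{R\in\mathcal Q_u}\omega_R(w)^2\le Cu^{2\alpha-d}|w|_\alpha^2.\tag{2.5}$$

For both dictionaries,

$$\sum_{R\in\mathcal Q_u}\omega_R(Tg)^2\le Cu^{2\alpha-d}\|g\|^2.\tag{2.6}$$

Indeed, $|Tg|_\alpha\le A\|g\|$ in the location case, and $\omega_R(Tg)\le\int_R|g|$ in the monotone case.

Our lower bounds compare two solutions with each other, so that $\mu$ cancels. If $\Lambda'=e^w\Lambda$ and $\Lambda(\varphi_V)>0$, then

$$\inf_Vw\le\log\frac{\Lambda'(\varphi_V)}{\Lambda(\varphi_V)}\le\sup_Vw.\tag{2.7}$$

We combine this with the following variant of the estimates for functions with scattered zeros (cf. [NWW05]).

**Proposition 2** *There is an integer $M=M(d,\alpha)$ with the following property. Split a cube $R$ into $L^d$ equal cubes $Q$ (blocks), and each block into $M^d$ equal cubes $V$ (cells). Let $\psi,g$ be bounded functions and $\tau\ge0$. If $\inf_V(\psi-g)\le\tau$ and $\sup_V(\psi-g)\ge-\tau$ for every cell $V$, then*

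$$\omega_R(\psi)\le4\Big[\tau+\omega_R(g)+\max_Q\omega_Q(\psi)\Big].$$

**Proof:** By equivalence of norms, we can choose $M$ so that every polynomial $p$ of degree at most $l$ varies by at most $\frac12\sup_Q|p|$ on each cell of a block $Q$. Let $p$ be a best approximation of $v:=\psi-g$ on $Q$. The assumption gives, on every cell of $Q$,

$$|p|\le\tau+\omega_Q(v)+\tfrac12\sup_Q|p|.$$

Hence $\sup_Q|v|\le2\tau+3\omega_Q(v)\le2\tau+3\omega_Q(\psi)+3\omega_R(g)$. Finally, $\omega_R(\psi)\le\omega_R(g)+\sup_R|v|$. ∎

## 3 Bounding approximation error from both sides

Theorem 1 of [KM10] bounds $\|f_{\Lambda_\varepsilon}-f_*\|^2$ by a constant times

$$\inf_\Lambda\Big[\|f_\Lambda-f_*\|^2+\varepsilon^2\gamma^2\Big(\log\frac{d\Lambda}{d\mu}\Big)\Big].$$

Conversely, $\gamma(Tg)\le\|g\|$, so (2.1) shows that this infimum is at most $2\|f_{\Lambda_\varepsilon}-f_*\|^2$. The next theorem therefore also identifies the best worst-case bound that any choice of oracles can give.

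**Theorem 1** *Let $s>0$ and $B\ge B_0(s,d)$. For both dictionaries there are $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(i) If $\mu$ is the Lebesgue measure, then*

$$\sup_{\lambda_*\in\Sigma(s,B)}\|f_{\Lambda_\varepsilon}-f_*\|^2\asymp\varepsilon^{1+\kappa},\qquad \sup_{\lambda_*\in\Sigma(s,B)}K(\Lambda_*|\Lambda_\varepsilon)\asymp\varepsilon^{\kappa}.$$

*(ii) For every probability measure $\mu$, possibly depending on $\varepsilon$,*

$$\sup_{\lambda_*\in\Sigma(s,B)}\|f_{\Lambda_\varepsilon}-f_*\|^2\ge c\,\varepsilon^{1+\kappa}.$$

*(iii) If $\mu$ is the Lebesgue measure and $\lambda_*(\theta)=2\sin^2(\pi\theta_1)$, then $\|f_{\Lambda_\varepsilon}-f_*\|^2\asymp\varepsilon^{(2\alpha+5)/(2\alpha+2)}$.*

Oracles with a constant background do not give these rates. For the monotone dictionary and the density in (iii), the oracle $(1-\delta)\lambda_*+\delta$ leads to $\delta^2+\varepsilon^2\delta^{-1/2}$. This is at best of order $\varepsilon^{8/5}$, while the true order is $\varepsilon^{7/4}$.

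The following lemma supplies a variable background. Its proof uses a slowly varying scale in the spirit of [FP78], [CL03], and a decomposition at critical points borrowed from Ghisi and Gobbino [GG13].

**Lemma 2** *Let $0<s\le s_*$, $\lambda_*\in\Sigma(s,B)$ and $t\in(0,1]$. There is a smooth positive periodic function $\tilde\lambda\ge\lambda_*$ such that*

$$\int_I(\tilde\lambda-\lambda_*)\le Ct^s,\qquad|\log\tilde\lambda|_\alpha\le Ct^{-\alpha}.$$

**Proof:** *Step 1: a local scale.* Let $\chi$ be a real Schwartz function whose Fourier transform is compactly supported and equals 1 near the origin. Put $\chi_t:=t^{-d}\chi(\cdot/t)$. For a suitable constant $C'$, the trigonometric polynomial $q:=\chi_t*\lambda_*+C't^s$ has Hölder norm of order $s$ at most $C$, and

$$\lambda_*+t^s\le q\le\lambda_*+Ct^s,\qquad |D^jq|\le C_jt^{s-j}\quad(j>m).\tag{3.1}$$

Let $b(u):=t^s(t/u)^{2\alpha}$. Define $\rho(x)$ as the largest $u\in(0,t]$ for which

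$$u^j|D^jq(x)|\le q(x)+b(u),\qquad 2\le j\le m.\tag{3.2}$$

All smaller $u$ also satisfy (3.2). If $s\le2$, then $\rho\equiv t$.

Fix $x$ and write $u:=\rho(x)$, $G:=q(x)+b(u)$. We claim that

$$u^j|D^jq(y)|\le C_jG,\qquad j\ge1,\quad|y-x|\le u.\tag{3.3}$$

For $j>m$, this follows from (3.1). For $2\le j\le m$, it follows from (3.2) and Taylor's formula with remainder of order $m+1$. For $j=1$ and a unit vector $e$, the case $j=2$ gives

$$0<q(x\pm ue)\le q(x)\pm u\,\partial_eq(x)+CG.$$

This bounds $u|Dq(x)|$ by $CG$, and the case $j=2$ extends the bound to $y$.

Let $c_1\in(0,1)$ be small and $|y-x|\le c_1u$. By (3.3), $|q(y)-q(x)|\le G/2$, and hence

$$q(y)+b(c_1u)\ge G/2\ge(c_1u)^j|D^jq(y)|,\qquad2\le j\le m.$$

Thus $\rho(y)\ge c_1\rho(x)$. If $\rho(y)>\rho(x)$, the same argument applies with $x$ and $y$ exchanged. Consequently,

$$c_1\rho(x)\le\rho(y)\le\rho(x)/c_1\qquad\text{whenever }|y-x|\le c_1\rho(x).\tag{3.4}$$

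*Step 2: the background.* Let $\zeta\ge0$ be smooth, equal to 1 on $\{|z|\le c_1/2\}$ and supported in $\{|z|\le c_1\}$. Put

$$\Theta(x):=\int_{\mathbb R^d}b(\rho(y))\,\rho(y)^{-d}\,\zeta\Big(\frac{x-y}{\rho(y)}\Big)dy,\qquad\tilde\lambda:=q+\Theta.$$

By (3.4), the integrand vanishes unless $\rho(y)\asymp\rho(x)$ and $|x-y|\le\rho(x)$. Also, its last factor equals 1 when $|x-y|\le c_1^2\rho(x)/2$. Therefore $\Theta\asymp b(\rho)$ and $|D^j\Theta|\le C_jb(\rho)\rho^{-j}$. Together with (3.3), this gives $|D^j\tilde\lambda|\le C_j\tilde\lambda\rho^{-j}$. By the chain rule, $w:=\log\tilde\lambda$ satisfies $|D^jw|\le C_j\rho^{-j}$ for $j\ge1$.

It follows that $|w|_\alpha^2\le C\int_I\rho^{-2\alpha}$. This is immediate for integer $\alpha$. Otherwise, by symmetry and periodicity, it suffices to estimate the double integral for $|w|_\alpha^2$ over the set where $\rho(x+z)\ge\rho(x)$. On this set, the derivative bounds and (3.4) give

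$$|D^lw(x+z)-D^lw(x)|\le C\rho(x)^{-l}\min\big(1,|z|/\rho(x)\big),$$

and integration in $z$ yields $C\rho(x)^{-2\alpha}$.

We also have $\int_I(\tilde\lambda-\lambda_*)\le Ct^s+Ct^{s+2\alpha}\int_I\rho^{-2\alpha}$. Both assertions of the lemma thus reduce to

$$\int_I\rho^{-2\alpha}\le Ct^{-2\alpha}.\tag{3.5}$$

*Step 3: proof of (3.5).* We may assume that $s>2$. There is a finite set $E\subset\mathbb Z^d$ such that $|D^jq|\le\max_{e\in E}|\partial_e^jq|$ for $2\le j\le m$. One can take a large integer multiple of the grid $\{0,\dots,m\}^d$, on which no nonzero polynomial of degree at most $m$ vanishes identically.

Define $\rho_e$ by (3.2) with $\partial_e^j$ in place of $D^j$. Then $\rho\ge\min_e\rho_e$, and

$$\int_I\rho_e^{-2\alpha}=\int_I\int_0^1\rho_e(x+ye)^{-2\alpha}\,dy\,dx.$$

It is therefore enough to prove (3.5) in one dimension, for a 1-periodic trigonometric polynomial $q\ge t^s$ with bounded Hölder norm.

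The case of constant $q$ is trivial. Otherwise, enumerate the real zeros of $q'$ as $\dots<z_i<z_{i+1}<\dots$ and put $\ell_i:=z_{i+m}-z_i$. The sum of the $\ell_i$ over one period equals $m$. We give two lower bounds on $\rho(x)$ for $x\in(z_i,z_{i+1})$.

First, let $\delta:=\min(x-z_i,z_{i+1}-x,t)$. Since $q$ is monotone on $[z_i,z_{i+1}]$, we have $0<q\le q(x)$ on one of the intervals $[x-\delta,x]$, $[x,x+\delta]$. There, the Taylor polynomial of degree $m$ at $x$ is bounded in absolute value by $q(x)+C\delta^s\le Cq(x)$. Equivalence of norms on polynomials gives $\delta^j|q^{(j)}(x)|\le Cq(x)$ for $j\le m$. Hence $\rho(x)\ge c\delta$.

Second, by Rolle's theorem, each of $q',\dots,q^{(m)}$ has a zero in $[z_i,z_{i+m}]$. Starting from the Hölder condition and integrating, we get $|q^{(j)}|\le C\ell_i^{s-j}$ on this interval for $1\le j\le m$. Put

$$u_i:=t\min\big(1,(t/\ell_i)^{(s-2)/(2\alpha+2)}\big).$$

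Then $(u_i/t)^{j+2\alpha}(\ell_i/t)^{s-j}\le1$ for $2\le j\le m$. This is clear if $\ell_i\le t$. If $\ell_i>t$, the left side equals 1 at $j=2$ and decreases in $j$. Equivalently, $u_i^j\ell_i^{s-j}\le b(u_i)$, and so $\rho(x)\ge cu_i$.

If $\ell_i\le t$, the second bound gives $\int_{z_i}^{z_{i+1}}\rho^{-2\alpha}\le C\ell_it^{-2\alpha}$. If $\ell_i>t$, the two bounds together give

$$\int_{z_i}^{z_{i+1}}\rho^{-2\alpha}\le C\ell_it^{-2\alpha}+C\int_0^\infty\max(y,u_i)^{-2\alpha}dy\le C\ell_it^{-2\alpha}+Ct^{1-2\alpha}\Big(\frac{\ell_i}{t}\Big)^{\frac{(s-2)(2\alpha-1)}{2\alpha+2}}.$$

The last exponent is at most 1 exactly when $s\le s_*$. So the integral is at most $C\ell_it^{-2\alpha}$ in both cases, and summing over a period proves (3.5). ∎

For the lower bounds, we construct a pair of densities $\lambda_0,\lambda_1$, with corresponding measures $\Lambda_0,\Lambda_1$. Let $a:=s$ if $s<s_*$, and $a:=2$ otherwise. Given a small $\varepsilon$, let $u$ be the largest number with $1/u\in8\mathbb N$ and $u^{a+2\alpha}\le\varepsilon$. Put $U:=\{\theta\in I:5/8\le\theta_1<3/4\}$.

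**A spike on an oscillating background ($s<s_*$).** Fix a smooth periodic probability density $\phi$ that vanishes for $0\le\theta_1\le1/2$ and is at least 1 on $U$. Let

$$\lambda_0:=(1-u^s)\phi+u^s,\qquad\lambda_1:=\lambda_0+\tfrac12u^s\sin(2\pi\theta_1/u).$$

Let $\mathcal R$ consist of the $u^{-d}/2$ cubes of $\mathcal Q_u$ in $\{\theta_1<1/2\}$.

**A quadratic zero ($s\ge s_*$).** Let $\lambda_0:=1$ and $\lambda_1:=2\sin^2(\pi\theta_1)$. Let $\mathcal R$ consist of the $u^{1-d}$ cubes of $\mathcal Q_u$ in $\{u\le\theta_1<2u\}$.

In both cases, $\lambda_0,\lambda_1\in\Sigma(s,B_0)$ for some $B_0(s,d)$. Both densities are at least $1/2$ on $U$ and at least $u^a/2$ on the cubes of $\mathcal R$. Since $u^{a+2\alpha}\asymp\varepsilon$, substitution gives

$$|\mathcal R|\,\varepsilon^2u^{d-2\alpha}\asymp\varepsilon^{1+\kappa}.\tag{3.6}$$

The next lemma says that two measures with a smooth log-ratio cannot fit both targets.

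**Lemma 3** *There is $c_2>0$ such that, for all small $\varepsilon$ and all probability measures $\Lambda_0'$ and $\Lambda_1'=e^w\Lambda_0'$ with $w$ bounded,*

$$\varepsilon^{-1-\kappa}\sum_{i=0,1}\|f_{\Lambda_i'}-f_{\Lambda_i}\|^2+\frac1{|\mathcal R|}\sum_{R\in\mathcal R}\omega_R(w)^2\ge c_2.$$

**Proof:** Fix $R\in\mathcal R$ and let $\psi:=\log(\lambda_1/\lambda_0)$ on $R$. Rescale $R$ to a unit cube. In the first example, $\psi$ becomes $\log(1+\frac12\sin2\pi x_1)$. In the second, after subtracting a constant, it converges in $C^1$ to $2\log x_1$, $1\le x_1\le2$, as $u\to0$. Neither function is a polynomial. Thus, for small $u$, we have $\omega_R(\psi)\ge c'>0$, and $\psi$ has Lipschitz constant at most $C/u$ on $R$.

Split $R$ into blocks and cells as in Proposition 2, and put

$$\Delta_R:=u^{-a}\max_{i,\,V\subset R}|(\Lambda_i'-\Lambda_i)(\varphi_V)|.$$

Suppose that $\Delta_R\le1/4$. Since $\Lambda_i(\varphi_V)\ge u^a/2$, we have $|\log(\Lambda_i'(\varphi_V)/\Lambda_i(\varphi_V))|\le4\Delta_R$. Apply (2.7) to both pairs of measures. It shows that the intervals $[\inf_Vw,\sup_Vw]$ and $[\inf_V\psi,\sup_V\psi]$ are at distance at most $8\Delta_R$. The second interval has length at most $C/L$, and $\omega_Q(\psi)\le C/L$ for every block. Proposition 2, with $g=w$ and $\tau=8\Delta_R+C/L$, gives

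$$c'\le32\Delta_R+4\omega_R(w)+C/L.$$

Fixing a large $L$, we obtain $\Delta_R^2+\omega_R(w)^2\ge c$. This also holds when $\Delta_R>1/4$.

By (2.4) at the scale $u/(LM)$, and then by (3.6),

$$\sum_{R\in\mathcal R}\Delta_R^2\le Cu^{-2a-d-2\alpha}\sum_i\|f_{\Lambda_i'}-f_{\Lambda_i}\|^2\le C|\mathcal R|\,\varepsilon^{-1-\kappa}\sum_i\|f_{\Lambda_i'}-f_{\Lambda_i}\|^2.$$

Averaging over $R\in\mathcal R$ completes the proof. ∎

**Proof of Theorem 1:** *Upper bounds.* Let $\mu$ be the Lebesgue measure. Since $\Sigma(s,B)\subset\Sigma(\sigma,CB)$, Lemma 2 applies with smoothness $\sigma$ and $t=\varepsilon^{1/(\sigma+2\alpha)}$. Let $\bar\Lambda$ be the probability measure with density proportional to $\tilde\lambda$. As $\tilde\lambda\ge\lambda_*$,

$$K(\Lambda_*|\bar\Lambda)\le\log\int_I\tilde\lambda\le C\varepsilon^\kappa.$$

For every $\Lambda$ with $K(\Lambda|\mu)<\infty$,

$$K(\Lambda_*|\mu)-K(\Lambda|\mu)+K(\Lambda|\bar\Lambda)=K(\Lambda_*|\bar\Lambda)+\int\log\tilde\lambda\;d(\Lambda_*-\Lambda).$$

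Using (2.3) and $\varepsilon t^{-\alpha}=\varepsilon^{(1+\kappa)/2}$, we get

$$\varepsilon\big[K(\Lambda_*|\mu)-K(\Lambda|\mu)+K(\Lambda|\bar\Lambda)\big]\le C\varepsilon^{1+\kappa}+C\varepsilon^{(1+\kappa)/2}\|f_\Lambda-f_*\|.\tag{3.7}$$

Let $e_\varepsilon:=f_{\Lambda_\varepsilon}-f_*$. Identity (2.2) with $\Lambda=\Lambda_*$ reads

$$\|e_\varepsilon\|^2+\varepsilon K(\Lambda_*|\Lambda_\varepsilon)=\varepsilon\big[K(\Lambda_*|\mu)-K(\Lambda_\varepsilon|\mu)\big].$$

Combined with (3.7), it proves the upper bounds in (i) and (iii).

*Lower bounds.* Let $\mu$ be arbitrary. Let $\Lambda_i'$ solve (1.1) for $\lambda_*=\lambda_i$, and put $e^{(i)}:=f_{\Lambda_i'}-f_{\Lambda_i}$. By (2.1), $\Lambda_1'=e^w\Lambda_0'$ with $w=\varepsilon^{-1}T(e^{(0)}-e^{(1)})+\mathrm{const}$. Lemma 3, (2.6) and (3.6) yield

$$\|e^{(0)}\|^2+\|e^{(1)}\|^2\ge c\,\varepsilon^{1+\kappa}.$$

This proves (ii). It also proves the lower bound in (iii), because $e^{(0)}=0$ when $\lambda_0=1$ and $\mu$ is the Lebesgue measure.

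It remains to bound the divergence in (i) from below. Note that

$$K(\Lambda_*|\mu)+\Psi_\varepsilon(g)=K(\Lambda_*|\mu_g)+\frac\varepsilon2\|g\|^2.$$

For $\eta\in(0,1)$, the inequality $\Psi_{\eta\varepsilon}(g_{\eta\varepsilon})\le\Psi_{\eta\varepsilon}(g_\varepsilon)$ therefore implies

$$\frac{\|e_{\eta\varepsilon}\|^2}{2\eta\varepsilon}\le K(\Lambda_*|\Lambda_\varepsilon)+\frac{\eta\|e_\varepsilon\|^2}{2\varepsilon}.$$

By the bounds already proved, $\sup_{\lambda_*}K(\Lambda_*|\Lambda_\varepsilon)\ge(c\eta^\kappa-C\eta)\varepsilon^\kappa$. Since $\kappa<1$, the coefficient is positive for a small fixed $\eta$. ∎

## 4 Bounding the risk of empirical solutions

In this section we show that the approximation error found above determines the best risk of (1.2). Put

$$\varepsilon_n:=n^{-2\alpha/(2\beta+d)},\qquad r_n:=\varepsilon_n^{1+\kappa}=n^{-2\beta/(2\beta+d)}.$$

In the lower bound, the infimum over $\varepsilon$ stands inside the expectation. It thus covers cross-validation and every other rule for selecting the parameter.

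**Theorem 4** *Let $s>0$ and $B\ge B_0(s,d)$. For both dictionaries there are $c,C,n_0>0$ such that the following holds for $n\ge n_0$.*

*(i) If $\mu$ is the Lebesgue measure, then*

$$\sup_{\lambda_*\in\Sigma(s,B)}\mathbb E\|f_{\hat\Lambda_{\varepsilon_n}}-f_*\|^2\le Cr_n.$$

*(ii) If $\xi$ is a Rademacher variable independent of $X$, then, for every nonrandom probability measure $\mu$, possibly depending on $n$,*

$$\sup_{\lambda_*\in\Sigma(s,B)}\mathbb E\inf_{\varepsilon>0}\|f_{\hat\Lambda_\varepsilon}-f_*\|^2\ge cr_n.$$

*(iii) For the noise in (ii), the Lebesgue measure $\mu$ and $\lambda_*(\theta)=2\sin^2(\pi\theta_1)$,*

$$\mathbb E\inf_{\varepsilon>0}\|f_{\hat\Lambda_\varepsilon}-f_*\|^2\asymp n^{-2\beta_*/(2\beta_*+d)},\qquad\beta_*:=\alpha+\frac{3\alpha}{2\alpha+2}.$$

We first collect the properties of the random design that are needed. The symbols $\mathbb E_\xi$ and $\mathbb P_\xi$ refer to the conditional law given $X_1,\dots,X_n$.

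**Lemma 5** *For large $n$, there is an event $\Omega_n$, determined by the design and of probability at least $1-1/n$, on which the following holds for all $u\ge n^{-1/(2\alpha+d)}$ with $1/u\in\mathbb N$.*

*(a) If $\nu$ has total variation at most 2, then $\|f_\nu\|_n^2\le C(\|f_\nu\|^2+n^{-1}\log n)$, and the same is true with the two norms exchanged.*

*(b) There is a subspace $\mathcal L\subset\mathbb R^n$ of dimension at most $Cu^{-d}$ such that $\sup_\theta\|P_{\mathcal L^\perp}h_\theta\|_n^2\le Cu^{2\alpha-d}$, where $P$ denotes orthogonal projection.*

*(c) For all $g\in\mathbb R^n$, $\ \sum_{R\in\mathcal Q_u}\omega_R(T_ng)^2\le Cu^{2\alpha-d}\|g\|_n^2$.*

*(d) For Rademacher noise, put $Z:=T_n\xi$ and $v(u):=u^{\alpha-d/2}n^{-1/2}$. Then, for all $R\in\mathcal Q_u$,*

$$\mathbb E_\xi\,\omega_R(Z)^4\le Cv(u)^4,\qquad\mathbb E_\xi\,\omega_R(Z)^2\ge cv(u)^2.$$

**Proof:** Let $N:=\lfloor(c_0n/\log n)^{1/d}\rfloor$ with $c_0$ small. For large $n$, we have $1/u\le N$, and $n^{-1}\log n=o(u^{2\alpha})$ uniformly in $u$.

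*Monotone dictionary.* Let $\Omega_n$ be the event that every interval of $\mathcal Q_{1/N}$ contains between $n/(2N)$ and $3n/(2N)$ design points. Chernoff's bound gives the required probability. On $\Omega_n$, the two norms are equivalent on step functions with this mesh. Each $h_\theta$ is within $CN^{-1/2}$ of such a function in both norms, which proves (a).

An interval of $\mathcal Q_u$ contains at most $Cnu$ points. Hence (b) holds with $\mathcal L$ the space of step functions on $\mathcal Q_u$. Part (c) follows from $\omega_R(T_ng)\le n^{-1}\sum_{X_j\in R}|g_j|$ and the Cauchy–Schwarz inequality. Finally, $n\,\omega_R(Z)$ is bounded by the maximal absolute value of a simple random walk with at most $Cnu$ steps. Doob's inequality gives the first bound in (d).

*Location dictionary.* We use the following case of the matrix Chernoff inequality [Tro12]. Take $n$ i.i.d. vectors in $\mathbb C^D$ with squared length $D$ and identity second moment matrix. Then their empirical second moment matrix has spectrum in $[1/2,3/2]$ with probability at least $1-2De^{-n/(10D)}$.

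Applied to the exponentials with $|k|_\infty\le N$, this gives an event $\Omega_n$ on which

$$\tfrac12\|p\|^2\le\|p\|_n^2\le\tfrac32\|p\|^2\tag{4.1}$$

for every trigonometric polynomial $p$ with spectrum in $[-N,N]^d$. Multiplication by an exponential extends (4.1) to all integer translates of this cube.

For an integer $1\le J\le N$, let $h^J$ be the part of the Fourier series of $h$ with $|k|_\infty\le J$. For $i\ge0$, let $h^{J,i}$ be the part with $2^iJ<|k|_\infty\le2^{i+1}J$. The series converges absolutely because $\alpha>d$. The spectrum of $h^{J,i}$ is covered by $C2^{id}$ disjoint translates of the cube. So, for derivatives in $\theta$, (4.1) and the Cauchy–Schwarz inequality give

$$\|D^jh_\theta^{J,i}\|_n\le C2^{id/2}\|D^jh^{J,i}\|\le C_j(2^iJ)^j\,2^{-i(\alpha-d)}J^{d/2-\alpha}.\tag{4.2}$$

Summing over $i$,

$$\|h_\theta-h_\theta^J\|_n+\|h_\theta-h_\theta^J\|\le CJ^{d/2-\alpha}.\tag{4.3}$$

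Taking $J=1/u$ proves (b). Taking $J=N$ and using (4.1) proves (a), since $N^{d-2\alpha}\le Cn^{-1}\log n$.

For (c), let $w(\theta):=\langle g,h_\theta^N\rangle_n$. By the dual form of the upper bound in (4.1),

$$|w|_\alpha^2\le A^2\sum_{|k|_\infty\le N}|\langle g,e^{2\pi \mathrm i\langle k,\cdot\rangle}\rangle_n|^2\le C\|g\|_n^2.$$

By (4.3), $\sup|T_ng-w|\le Cu^\alpha\|g\|_n$. Now (c) follows from (2.5), since there are $u^{-d}$ cubes.

For (d), fix an exponent $p>\max(4,d,d/(\alpha-d))$. On a cube $V$ of side $\ell$, Morrey's inequality reads

$$\sup_V|w|^p\le C\ell^{-d}\int_V\big(|w|^p+\ell^p|Dw|^p\big).\tag{4.4}$$

Take $J=1/u$ and write $Z=Z'+\sum_iZ_i$, where $Z'(\theta):=\langle\xi,h_\theta^J\rangle_n$ and $Z_i(\theta):=\langle\xi,h_\theta^{J,i}\rangle_n$. Split $R$ into $2^{id}$ equal cubes and apply (4.4) to $Z_i$ on each of them. Khintchine's inequality and (4.2) give

$$\big(\mathbb E_\xi\sup_R|Z_i|^p\big)^{1/p}\le C2^{id/p-i(\alpha-d)}v(u),$$

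and these bounds sum to at most $Cv(u)$.

By Taylor's formula, $\omega_R(Z')\le Cu^{l+1}\sup_R|D^{l+1}Z'|$. For $j=l+1,l+2$, (4.1) gives $\|D^jh_\theta^J\|_n\le CJ^{j+d/2-\alpha}$. Applying (4.4) on $R$ and Khintchine's inequality once more, we get $(\mathbb E_\xi\,\omega_R(Z')^p)^{1/p}\le Cv(u)$. This proves the first bound in (d).

*The second bound in (d), for both dictionaries.* Take a row $V_0,\dots,V_{l+1}$ of consecutive cubes of $\mathcal Q_{u/(l+2)}$ inside $R$. Choose equally spaced collinear points $\theta^{(j)}\in V_j$ at which $\varphi_{V_j}$ is maximal, and let

$$\nu:=2^{-l}\sum_{j=0}^{l+1}(-1)^j\binom{l+1}{j}\delta_{\theta^{(j)}}.$$

This measure has total variation 2 and annihilates polynomials of degree at most $l$. Hence $|\langle\xi,f_\nu\rangle_n|=|\int Z\,d\nu|\le2\omega_R(Z)$. Since $|\nu(\varphi_{V_0})|\ge cu^{-d}$, (2.4) gives $\|f_\nu\|^2\ge cu^{2\alpha-d}$. By (a), for large $n$,

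$$4\,\mathbb E_\xi\,\omega_R(Z)^2\ge\|f_\nu\|_n^2/n\ge cv(u)^2.\qquad∎$$

**Proof of Theorem 4:** Let $\bar u$ be the largest number with $1/\bar u\in8\mathbb N$ and $\bar u\le n^{-1/(2\beta+d)}$, and put $\bar v:=v(\bar u)$. Then

$$\bar u^{2\alpha}\asymp\varepsilon_n,\qquad\bar u^{-d}/n\asymp r_n,\qquad\bar v^2\asymp\varepsilon_nr_n.\tag{4.5}$$

Since $\beta>\alpha$, Lemma 5 applies for large $n$ to all scales not smaller than a fixed fraction of $\bar u$. Note also that $n^{-1}\log n=o(r_n)$.

*Upper bound.* Write $\varepsilon=\varepsilon_n$, $\hat\Lambda=\hat\Lambda_\varepsilon$ and $e=f_{\hat\Lambda}-f_*$. From $F_n(\hat\Lambda)\le F_n(\Lambda_*)$ and (3.7),

$$\tfrac12\|e\|_n^2+\varepsilon K(\hat\Lambda|\bar\Lambda)\le Cr_n+C\sqrt{r_n}\,\|e\|+\langle\xi,e\rangle_n.\tag{4.6}$$

On $\Omega_n$, let $\mathcal L$ be the subspace from Lemma 5(b) at the scale $\bar u$, and put $W(\theta):=\langle\xi,P_{\mathcal L^\perp}h_\theta\rangle_n$. As in PAC-Bayesian analysis (see, e.g., [Zha06]), we bound $\int W\,d\hat\Lambda$ by the variational formula for the divergence. This gives

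$$\langle\xi,e\rangle_n\le\|P_{\mathcal L}\xi\|_n^2+\tfrac14\|e\|_n^2+\varepsilon K(\hat\Lambda|\bar\Lambda)+\varepsilon\log\int e^{W/\varepsilon}d\bar\Lambda-\int W\,d\Lambda_*.$$

The last term has conditional mean zero, and $\mathbb E_\xi\|P_{\mathcal L}\xi\|_n^2\le(\dim\mathcal L)/n\le Cr_n$. By the inequalities of Jensen and Hoeffding,

$$\mathbb E_\xi\,\varepsilon\log\int e^{W/\varepsilon}d\bar\Lambda\le\frac{C\bar u^{2\alpha-d}}{n\varepsilon}\le Cr_n.$$

Substituting in (4.6) and using Lemma 5(a), we get $\mathbb E_\xi\|e\|^2\le Cr_n+C\sqrt{r_n}\,\mathbb E_\xi\|e\|$. Hence $\mathbb E_\xi\|e\|^2\le Cr_n$ on $\Omega_n$. The complement of $\Omega_n$ contributes at most $4/n$ to the risk, and (i) follows.

*Lower bound.* Let $\lambda_0,\lambda_1,u,\mathcal R$ be the objects of Section 3 constructed for $\varepsilon=\varepsilon_n$. Suppose that the expectation in (ii) is at most $\eta r_n$ for both $\lambda_0$ and $\lambda_1$. We derive a contradiction for a small fixed $\eta$ and all large $n$.

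Use the same design and the same signs to form four samples $Y=f_{\Lambda_i}(X)\pm\xi$, $i=0,1$. Each has the law prescribed for its target. For each sample, choose a parameter $\varepsilon_i^\pm$ that attains the infimum up to $\eta r_n$. The solution is continuous in $\varepsilon$, so the choice can be made measurably among the rationals. Let $\Lambda_i^\pm$ be the resulting solutions and $e_i^\pm:=f_{\Lambda_i^\pm}-f_{\Lambda_i}$. By Proposition 1,

$$\log\frac{d\Lambda_i^\pm}{d\mu}=\frac{\pm Z-T_ne_i^\pm}{\varepsilon_i^\pm}+\mathrm{const}.\tag{4.7}$$

We have $\mathbb E\sum_{i,\pm}\|e_i^\pm\|^2\le8\eta r_n$ and $\mathbb P(\Omega_n)\ge1/2$. By Lemma 5(a), for large $n$ we can therefore fix a design in $\Omega_n$ for which

$$\mathbb E_\xi S\le C\eta,\qquad S:=r_n^{-1}\sum_{i,\pm}\big(\|e_i^\pm\|^2+\|e_i^\pm\|_n^2\big).\tag{4.8}$$

*Step 1: small parameters follow the noise.* By Lemma 5(d) and the Paley–Zygmund inequality, there are $c_3,p_0>0$ such that

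$$\mathbb P_\xi\{\omega_R(Z)\ge c_3\bar v\}\ge p_0,\qquad R\in\mathcal Q_{\bar u}.$$

We will show that

$$\mathbb P_\xi\{\varepsilon_0^+>\varepsilon_n,\ \varepsilon_1^+>\varepsilon_n\}\ge p_0/2.\tag{4.9}$$

Split each $R\in\mathcal Q_{\bar u}$ into blocks and cells as in Proposition 2. By Lemma 5(d) at the scale $\bar u/L$,

$$\mathbb E_\xi\max_{Q\subset R}\omega_Q(Z)^4\le CL^{3d-4\alpha}\bar v^4.$$

Since $\alpha\ge d$, we can fix $L$, independently of $\eta$, so that $\max_{Q\subset R}\omega_Q(Z)\le c_3\bar v/8$ with probability at least $1-p_0/4$. Put

$$\Delta_R:=\max_{i,\pm,\,V\subset R}|(\Lambda_i^\pm-\Lambda_i)(\varphi_V)|,\qquad\Gamma_R:=\varepsilon_n\Delta_R+\max_{i,\pm}\omega_R(T_ne_i^\pm).$$

By (2.4), Lemma 5(c) and (4.5),

$$\sum_{R\in\mathcal Q_{\bar u}}\Gamma_R^2\le C\bar u^{2\alpha-d}r_nS\le C\bar u^{-d}\bar v^2S.$$

The set $U$ contains $\bar u^{-d}/8$ cubes of $\mathcal Q_{\bar u}$. By (4.8), one of them, which we call $R$, satisfies $\mathbb E_\xi\Gamma_R^2\le C\eta\bar v^2$. For small $\eta$, Markov's inequality shows that, with probability at least $p_0/2$,

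$$\omega_R(Z)\ge c_3\bar v,\qquad\max_{Q\subset R}\omega_Q(Z)\le c_3\bar v/8,\qquad\Gamma_R<c_3\bar v/64.\tag{4.10}$$

On this event, $\Delta_R^2\le C\bar v^2/\varepsilon_n^2\le C\varepsilon_n^\kappa$, so $\Delta_R\le1/4$ for large $n$. As $\lambda_i\ge1/2$ on $U$,

$$\Big|\log\frac{\Lambda_i^+(\varphi_V)}{\Lambda_i^-(\varphi_V)}\Big|\le8\Delta_R\qquad\text{for all cells }V\subset R.$$

Suppose that $\varepsilon_i^+\le\varepsilon_n$ for some $i$, and let $\varepsilon':=(1/\varepsilon_i^++1/\varepsilon_i^-)^{-1}\le\varepsilon_n$. By (4.7),

$$\varepsilon'\log\frac{d\Lambda_i^+}{d\Lambda_i^-}=Z-g,$$

where $g$ is a constant plus a convex combination of $T_ne_i^+$ and $-T_ne_i^-$. In view of (2.7), Proposition 2 applies with $\psi=Z$ and $\tau=8\varepsilon_n\Delta_R$. It gives

$$\omega_R(Z)\le4\big(8\Gamma_R+c_3\bar v/8\big)<c_3\bar v,$$

contrary to (4.10). This proves (4.9).

*Step 2: large parameters cannot separate the targets.* Let $w:=\log(d\Lambda_1^+/d\Lambda_0^+)$. On the event in (4.9), formula (4.7) gives, for every $R\in\mathcal R$,

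$$\omega_R(w)\le\varepsilon_n^{-1}\big[\omega_R(Z)+\omega_R(T_ne_0^+)+\omega_R(T_ne_1^+)\big].$$

Lemma 3, Lemma 5(c) and (3.6) then imply that, on this event,

$$c_2\le CS+\frac{C}{\varepsilon_n^2|\mathcal R|}\sum_{R\in\mathcal R}\omega_R(Z)^2.$$

Take expectations and use (4.8), (4.9) and Lemma 5(d). Then use (3.6), (4.5) and $|\mathcal R|\le u^{-d}$. We obtain

$$\frac{c_2p_0}{2}\le C\eta+\frac{Cu^{2\alpha-d}}{n\varepsilon_n^2}\le C\eta+\frac{C|\mathcal R|}{nr_n}\le C\eta+C\Big(\frac{\bar u}{u}\Big)^d.$$

Here $\bar u\asymp\varepsilon_n^{1/(2\alpha)}$ and $u\asymp\varepsilon_n^{1/(a+2\alpha)}$, so $\bar u/u\to0$. This is a contradiction for small $\eta$ and large $n$. None of the constants involved $\mu$, and (ii) is proved.

For (iii), take $s=s_*$. The upper bound follows from (i). If $\mu$ is the Lebesgue measure, then $\hat\Lambda_\varepsilon\to\mu=\Lambda_0$ in total variation as $\varepsilon\to\infty$. The infimum for the target $\lambda_0=1$ is therefore zero, and the lower bound just proved must hold for $\lambda_1$. ∎

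**Comparison with a series estimator.** For $\lambda_*\in\Sigma(s,B)$, the squared Fourier coefficients of $f_*$ with $|k|>J$ sum to at most $CJ^{-2(\alpha+s)}$. In the monotone case, this holds after the known function $1-x$ is subtracted. Estimating the remaining coefficients by empirical means gives the risk $C(J^d/n+J^{-2(\alpha+s)})$, and thus the rate $n^{-2(\alpha+s)/(2(\alpha+s)+d)}$. On the other hand,

$$\beta-\alpha=\alpha\kappa<\min(s/2,\,3/2).$$

Entropy penalization thus uses less than half of the smoothness of the mixing density, and never as much as $3/2$ derivatives.

**Densities bounded away from zero.** For $s<\alpha$, the whole gap is caused by small values of $\lambda_*$. Suppose that $\lambda_*\ge\delta$ for a fixed $\delta>0$, on which constants may now depend, and let $\mu$ be the Lebesgue measure. Put $w:=\chi_t*\log\lambda_*$ with $t=\varepsilon^{1/(2\alpha)}$. Then $\sup|w-\log\lambda_*|\le Ct^s$, and summation over dyadic frequency shells gives $|w|_\alpha\le Ct^{s-\alpha}$. If $\bar\Lambda$ has density proportional to $e^w$, Hoeffding's lemma gives $K(\Lambda_*|\bar\Lambda)\le Ct^{2s}$. So (3.7) holds with $s/\alpha$ in place of $\kappa$, and the proof of Theorem 4(i) yields the rate of the series estimator.
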